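# Semi-Federated Learning: The Minimax Optimality Gap and the Value of Uploaded Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-federated learning (SemiFL), devices upload some samples to the base station (BS) and report over-the-air gradients for the others. Zheng et al. bounded the optimality gap on the $N$ samples collected in $T$ rounds, but their bound does not vanish as $T$ grows. We determine the minimax gap for independent samples with $\mu$-strongly convex losses of condition number $\kappa$ and gradient variance $\xi$. With a budget of $m\le N/2$ uploaded samples, it equals $\frac{\xi}{\mu N}\cdot\frac{\kappa}{\kappa+m}$ up to universal factors and an additive $O(1/T^2)$ term. The upper bound is dimension-free and holds over noisy fading channels with misaligned transceivers. The lower bound holds for all randomized one-pass schemes, even with error-free links. Thus federated learning (FL) has gap $\Theta(1/T)$, whereas uploading a constant fraction of the data gives $\Theta(1/T^2)$. We also quantify the effect of upload timing and show that the original fixed split loses a factor of order $\ln T$.**

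***Index Terms*—Semi-federated learning, over-the-air computation, convergence analysis, minimax lower bound.**

## I. Introduction

Wireless FL makes little use of the processor at the BS. SemiFL, introduced by Zheng et al. [1], puts it to work: in every round, each device collects new samples, computes a gradient on some of them, and uploads the rest.

The main result [1, Theorem 1] bounds the expected optimality gap of the empirical loss over all collected samples. In the notation of [1], substituting $N=T(N_f+N_c)$ shows that this bound is at least $2\xi_1(T-1)/L$, and that its recursion contracts only if $\xi_2<1/(4(T-1))$. A decreasing learning rate gives $O(1/T)$ if the gradient error is assumed to vanish [1, Corollary 2]. The comparison with FL in [1, Theorem 2] orders upper bounds only. This leaves a question: *how small can the gap be made, and how much does an uploaded sample contribute?*

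With fresh stochastic gradients and strongly convex losses, the best guarantees we know for over-the-air FL are of order $1/T$ [2]–[4]. Later work on SemiFL studies deliberate over-the-air distortion [5], and server-side data are used against heterogeneity in [6]. The streaming methods of [7], [8] approach the population risk of the empirical minimizer, while renewable estimation [9] approximates that minimizer using the Hessians of all samples.

The closest precedent is the surrogate loss of [10], [11], which combines a subsample with a global gradient. In [11, Theorem 3.1], a subsample of size $m$ shrinks the distance to the empirical minimizer by a factor $O_p(m^{-1/2})$. From an $N^{-1/2}$-accurate start, this already gives the scaling $1/(mN)$. That result needs fixed dimension, Lipschitz Hessians, and an exact gradient of the whole dataset at the starting point. It gives no lower bound on the gap.

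SemiFL presents three further difficulties. Each retained sample is seen at a single, soon outdated, model. Channel noise accumulates over the rounds. Finally, a dimension-free analysis cannot rely on uniform concentration of Hessians.

### A. Contributions and Organization

- We give a SemiFL algorithm whose gap, for every monotone upload schedule, is at most a universal multiple of
$$\frac{\kappa\xi}{\mu N}\Big(\frac1{\kappa+m}+\frac HN\Big),\qquad H=\sum_{t=1}^T\frac{\rho_t}{t},\tag{1}$$
plus $O(1/T^2)$. Here $\rho_t$ is the fraction of samples retained in round $t$. The channel enters only the $O(1/T^2)$ term.
- We prove that both terms of (1) are necessary. This separates SemiFL from every one-pass FL scheme.
- We find an order-optimal schedule for a given budget. The first $\kappa$ uploads gain at most a constant factor, after which the gap falls as $1/m$.

Our hypotheses differ from those of [1]. We add independent sampling, sample-wise strong convexity and smoothness, and a split ratio common to all devices. We drop the restriction on $\xi_2$ and the gradient bounds along the trajectory. We report no simulations.

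Section II describes the system, Section III states the bounds, Section IV optimizes the schedule, and Section V concludes. The main proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A set subscript denotes an average, as in $f_{\mathcal J}=|\mathcal J|^{-1}\sum_{i\in\mathcal J}f_i$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the parameters $\mu,L,\xi,G,n,K,\gamma$ defined below, but not on $T$, the dimension $Q$, or the schedule.

## II. System Model

### A. SemiFL Framework

In round $t$, the $K$ devices collect a set $\mathcal D_t$ of $n$ samples, of which device $k$ holds a fraction $\alpha_k>0$. Call a set *balanced* if it has these device proportions. Sample $i$ has loss $f_i:\mathbb R^Q\to\mathbb R$. As in [1], the objective is
$$F=f_{\mathcal D},\qquad \mathcal D=\textstyle\bigcup_{t\le T}\mathcal D_t,\qquad N=nT,\qquad w^*=\arg\min F .$$

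A *schedule*, fixed in advance, splits $\mathcal D_t$ into balanced sets $\mathcal U_t$ (uploaded) and $\mathcal R_t$ (retained). Put
$$c_t=|\mathcal U_t|,\quad \rho_t=1-c_t/n,\quad \mathcal U=\textstyle\bigcup_t\mathcal U_t,\quad m=|\mathcal U|,\quad \rho=1-m/N .$$
The fixed split of [1] is $c_t=N_c$, FL is $c_t=0$, and centralized learning (CL) is $c_t=n$. As in the analysis of [1], uploads are decoded exactly and the mixup perturbation is ignored.

Each retained sample is differentiated once, at the current model $w_t$. Let $g_{t,k}$ be $1/n$ times the sum of these gradients at device $k$.

The BS holds out a balanced set $\mathcal I_t\subseteq\mathcal U_t$. If $c_t\le n/2$, it takes $\mathcal I_t=\mathcal U_t$. Otherwise it takes half of each device's uploads, whose number we then assume even. With $\mathcal S_t=\mathcal D_t\setminus\mathcal I_t$, $\mathcal I=\bigcup_t\mathcal I_t$ and $m_0=|\mathcal I|$, we have $|\mathcal S_t|\ge n/2$ and $m/2\le m_0\le m$.

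### B. Joint Communication and Computation Scheme

We keep the transceiver of [1], with channels $\mathbf h_{t,k}$, power coefficients $p_{t,f,k}$, aggregation beamformer $\mathbf b_t$ and noise power $\sigma^2$. Define
$$\beta_{t,k}=\alpha_k\operatorname{Re}\{p_{t,f,k}\mathbf b_t^{\rm H}\mathbf h_{t,k}\},\qquad \underline\beta_t=\min_k|\beta_{t,k}|,\qquad \nu_t=\tfrac12\sigma^2\|\mathbf b_t\|^2,$$
$$\lambda_t=\frac{\underline\beta_t^2}{(\underline\beta_t^2+\nu_t)\sum_k\beta_{t,k}^2},\qquad \gamma_t=\lambda_t\underline\beta_t^2\in[0,1],$$
with $\lambda_t=0$ if $\underline\beta_t=0$.

The following scheme combines error feedback [12] with a randomized form of linear feedback coding for the multiple access channel [13], [14]. Device $k$ keeps a backlog $r_k$, initially zero. All parties share independent uniform signs $s_{t,k}$.

1. Device $k$ adds $g_{t,k}$ to $r_k$ and reports $\|r_k\|$. The BS returns $\bar r=\max_k\|r_k\|$. This replaces the scalar exchange used for normalization in [1].
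2. Device $k$ transmits $p_{t,f,k}\alpha_k\sqrt Q\,s_{t,k}r_k/\bar r$ (zero if $\bar r=0$), which meets the power constraint of [1].
3. After removing the data signals, beamforming, taking real parts and rescaling, the BS obtains and broadcasts
$$y_t=\textstyle\sum_k\beta_{t,k}s_{t,k}r_k+\mathbf n_t .$$
Conditionally on the transmitted signals and the channel, $\mathbf n_t$ is centered and $\mathbb E\|\mathbf n_t\|^2=\nu_t\bar r^2$.
4. Device $k$ subtracts $\lambda_t\beta_{t,k}s_{t,k}y_t$ from $r_k$. The BS sets $\hat g_t=\lambda_t\sum_k\beta_{t,k}s_{t,k}y_t$.

Let $e_t=\sum_kr_k$ at the end of round $t$, with $e_0=0$. Then
$$\hat g_t=\textstyle\sum_kg_{t,k}+e_{t-1}-e_t.\tag{2}$$

### C. Model Update

Let $t_0=80\kappa^2\sqrt K/\gamma$, with $\gamma$ from Assumption 3 below. Set $\tau_t=t+t_0$ and $\eta_t=4/(\mu\tau_t)$. Starting from $w_1=0$, the BS iterates
$$w_{t+1}=w_t-\eta_t\Big(\hat g_t+\frac1n\sum_{i\in\mathcal U_t\setminus\mathcal I_t}\nabla f_i(w_t)\Big).\tag{3}$$
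If $m_0<16\kappa$, it outputs $\hat w=\sum_{t\le T}\tau_tw_t/\sum_{t\le T}\tau_t$. Otherwise it outputs the minimizer $\hat w$ of the $\mu$-strongly convex function
$$\Phi(w)=(1-\rho)f_{\mathcal U}(w)+\rho f_{\mathcal I}(w)+\frac1T\sum_{t=1}^T\big\langle\hat g_t-\rho_t\nabla f_{\mathcal I}(w_t),w\big\rangle.\tag{4}$$
This is a surrogate in the sense of [10], [11], anchored along the whole trajectory. The held-out samples estimate how each old gradient would change between $w_t$ and $w$. They never influence the iterates.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1** (Losses). Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge2$.

**Assumption 2** (Data). The samples are independent. Those of device $k$ share a distribution, with mean loss $F_k$. Let $w^\circ$ minimize $\bar F=\sum_k\alpha_kF_k$. For a sample $i$ of device $k$, put $\varepsilon_i=\nabla f_i(w^\circ)-\nabla F_k(w^\circ)$. For constants $\xi,G>0$,
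$$\frac1n\sum_{i\in\mathcal D_t}\mathbb E\|\varepsilon_i\|^2\le\xi,\qquad \max_k\|\nabla F_k(0)\|\le G .$$

**Assumption 3** (Channel). The tuples $(\beta_{t,1},\dots,\beta_{t,K},\nu_t)$ are independent across rounds and independent of the data, signs and receiver noise. Moreover, $\mathbb E\gamma_t\ge\gamma>0$ for all $t$.

Assumption 3 allows deep fades, misalignment, and any positive signal-to-noise ratio.

Write $\Delta(w)=\bar F(w)-\bar F(w^\circ)$ and $\psi_i(w)=\nabla f_i(w)-\nabla F_k(w)-\varepsilon_i$. The map $\psi_i$ is centered and vanishes at $w^\circ$. It is $L$-Lipschitz, because $\nabla f(w)-Lw/2$ is $L/2$-Lipschitz for every convex $L$-smooth $f$. For balanced $\mathcal J$,
$$\nabla f_{\mathcal J}(w)=\nabla\bar F(w)+\varepsilon_{\mathcal J}+\psi_{\mathcal J}(w),\qquad \|\varepsilon_{\mathcal J}\|_2^2\le\xi/|\mathcal J|.\tag{5}$$
Convex $L$-smooth functions satisfy [15, Theorem 2.1.5]
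$$\|\nabla f(w)-\nabla f(w')\|^2\le2L\big(f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\big).\tag{6}$$
Hence, for fixed $w$ and balanced $\mathcal J$,
$$\sum_{i\in\mathcal J}\mathbb E\|\psi_i(w)\|^2\le\sum_{i\in\mathcal J}\mathbb E\|\nabla f_i(w)-\nabla f_i(w^\circ)\|^2\le2L|\mathcal J|\Delta(w).\tag{7}$$

Let $x_t$ be the iterates of (3) over error-free links ($e_t\equiv0$), and let $\Delta_t=\mathbb E\Delta(x_t)$. For a function $X$ of the samples, let $X^{(i)}$ be its value after sample $i$ is replaced by an independent copy. Put $\delta_i(X)=\|X-X^{(i)}\|_2$. We first control the trajectory.

**Lemma 1.** *Under Assumptions 1–3 and a monotone schedule,*
$$\|e_t\|_2=O(1),\qquad\|w_t-x_t\|_2=O(1/t),\qquad\|x_t-w^\circ\|_2=O(t^{-1/2}),\tag{8}$$
$$\sum_{t\le T}\rho_t\Delta_t\le\frac{32\xi H}{\mu n}+O(1),\qquad\sum_{t\le T}\tau_t\Delta_t\le\frac{32\xi T}{\mu n}+O(1),\tag{9}$$
$$\frac1T\sum_{t\le T}\sqrt{2L\Delta_t}\le16\sqrt{\frac{\kappa\xi}N}+O(T^{-3/4}),\tag{10}$$
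$$\sum_{t\le T}\delta_i(x_t)=O(1)\quad\text{uniformly in }i.\tag{11}$$

*Proof:* See Appendix A. ∎

The next lemma takes the place of uniform concentration.

**Lemma 2.** *For balanced $\mathcal J$ and every square-integrable function $X$ of the samples,*
$$\|\psi_{\mathcal J}(X)\|_2\le\sqrt{\frac{2L\,\mathbb E\Delta(X)}{|\mathcal J|}}+\frac{2L}{|\mathcal J|}\sum_{i\in\mathcal J}\delta_i(X).$$

*Proof:* See Appendix B. ∎

It lets us replace $F$ by the tilted population loss $\bar F+\langle\varepsilon_{\mathcal D},\cdot\rangle$. Let $\tilde\Delta$ denote this function minus its minimum.

**Lemma 3.** *If $\|X-w^\circ\|_2=O(T^{-1/2})$ and $\sum_{i\in\mathcal D}\delta_i(X)=O(1)$, then*
$$\mathbb E[F(X)-F(w^*)]\le2\,\mathbb E\tilde\Delta(X)+O(T^{-2}).$$

*Proof:* See Appendix C. ∎

**Theorem 1** (Optimality gap of SemiFL). *Under Assumptions 1–3, for every monotone schedule and all $T,Q\ge1$,*
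$$\mathbb E[F(\hat w)-F(w^*)]\le C_0\,\frac{\kappa\xi}{\mu N}\Big(\frac1{\kappa+m}+\frac HN\Big)+\frac B{T^2},\tag{12}$$
*where $C_0$ is universal and $B$ depends only on $\mu,L,\xi,G,n,K,\gamma$.*

*Proof:* See Appendix D. ∎

For the converse, a *one-pass scheme* has error-free links and unlimited computation. It observes every uploaded loss in full. For each retained sample, it observes the gradient at one point, chosen from the observations of earlier rounds and private randomness. The algorithm of [1] and ours are such schemes, since private randomness can simulate the channel.

For a given schedule, let $R_T$ be the infimum over one-pass schemes of the worst expected gap under Assumptions 1 and 2.

**Theorem 2** (Converse). *There is a universal $C_1>0$ such that the following hold for every schedule and every $Q\ge1$.*

*(a) If $m\le N/2$ and $T\ge2500\kappa$, then* $\displaystyle R_T\ge C_1\frac{\kappa\xi}{\mu N(\kappa+m)}$.

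*(b) For all $T$,* $\displaystyle R_T\ge C_1\frac{\kappa\xi H}{\mu N^2}-O(T^{-2})$.

*Proof:* See Appendix E. ∎

**Corollary 1** (FL, SemiFL and CL). *For all sufficiently large $T$, with a fixed split $0<\rho<1$ in the middle case,*
$$R_T^{\rm FL}\asymp\frac{\xi}{\mu N},\qquad R_T^{\rm SemiFL}\asymp\frac{\rho\kappa\xi\ln T}{\mu N^2},\qquad R_T^{\rm CL}=0 .$$
*The algorithm of Section II attains these rates over every channel satisfying Assumption 3.*

*Proof:* For FL, use Theorems 1 and 2(a) with $m=0$ and $H\le1+\ln T$. For a fixed split, use Theorems 1 and 2(b) with $m=(1-\rho)N$ and $H=\rho\ln T+O(1)$. For CL, $\Phi=F$. ∎

**Remark 1** (Arbitrary arrival order). Without a sampling assumption, no vanishing dimension-free bound exists. Take a fixed split with $\rho>0$, even $T$, $Q\ge2N$ and $h=(L+\mu)/2$. Let $\chi$ be a smooth bump supported in the ball of radius $1/2$, with Hessian norm at most $(L-\mu)/2$ and with $\|\nabla\chi(0)\|>0$ independent of $Q$. Draw a coordinate vector $u$ and a bit $j$ uniformly.

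In the first $T/2$ rounds, let the uploaded losses be $h\|w\|^2/2$ and the retained losses be $h\|w\|^2/2+j\chi(w-u)$. Let all later losses be $h\|w\|^2/2-2h\langle u,w\rangle$. With probability at least $1/2$, no query of the first half meets the bump, so $j$ is never observed. The two possible minimizers are at least $\rho\|\nabla\chi(0)\|/(2L)$ apart, whatever $T$ is.

**Remark 2** (Scope). Like [1], we measure the training loss, and we claim no rate faster than $1/N$ for the population risk. We have not optimized $C_0$ or $B$. The latter grows with $\kappa$, $K$ and $1/\gamma$, so the leading term of (12) may dominate only for large $T$.

### B. Problem Formulation

The transceiver affects (12) only through $\gamma$, and hence only through $B$. The leading term is set by the schedule. Given an upload budget $m$, we therefore consider
$$R_T^\star(m)=\min_{\{c_t\}}R_T\quad\text{s.t.}\quad\textstyle\sum_tc_t\le m.\tag{13}$$

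## IV. Upload Schedule Optimization

The weights $1/t$ in $H$ favor the *front-loaded* schedule $c_t=\min\{n,(m-n(t-1))_+\}$. We take $m$ such that this schedule meets the integrality conditions of Section II-A.

**Corollary 2** (Value of uploaded samples). *Let $m\le N/2$, $T\ge2500\kappa$ and $N\ge\kappa(1+\ln T)$. Then*
$$C_1\frac{\xi}{\mu N}\cdot\frac\kappa{\kappa+m}\ \le\ R_T^\star(m)\ \le\ 3C_0\frac{\xi}{\mu N}\cdot\frac\kappa{\kappa+m}+\frac B{T^2}.$$
*The front-loaded schedule attains the upper bound over the noisy channel.*

*Proof:* The lower bound is Theorem 2(a). Front-loading gives $\rho_t=0$ for $t\le\lfloor m/n\rfloor$, so $H\le T/(\lfloor m/n\rfloor+1)$ and $mH\le N$. Also $\kappa H\le\kappa(1+\ln T)\le N$. Thus $H/N\le2/(\kappa+m)$, and Theorem 1 applies. ∎

For $m=o(T)$, the two sides agree up to universal factors as $T\to\infty$. For the budget $m=TN_c$ of [1], with $0<N_c\le n/2$, the optimum is $\Theta(1/T^2)$. By Corollary 1, this is smaller by a factor of order $\ln T$ than anything possible with the fixed split. Front-loading keeps the total numbers of uploads and device gradient evaluations, but it raises their per-round peaks.

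## V. Conclusion

We determined the minimax optimality gap of SemiFL in terms of the number and timing of the uploaded samples. Uploads let the BS correct outdated gradients, which improves the gap from $\Theta(1/T)$ to $\Theta(1/T^2)$. Feedback confines fading and noise to an $O(1/T^2)$ term. The best dependence of that term on $\kappa$ and the channel remains open, as does the value of choosing uploads by their content.

## Appendix A: Proof of Lemma 1

*Error-free iterates.* We use the standard stochastic gradient recursion, as in [16]. We have $x_{t+1}=x_t-\eta_t'\nabla f_{\mathcal S_t}(x_t)$, where $\eta_t'=\eta_t|\mathcal S_t|/n$ satisfies
$$\frac2{\mu\tau_t}\le\eta_t'\le\frac4{\mu\tau_t}\le\frac1{4L}.$$
In particular, this update is a $(1-2/\tau_t)$-contraction.

Let $d_t=\|x_t-w^\circ\|_2^2$. By (5) and (6), $\|\nabla f_{\mathcal S_t}(x_t)\|_2^2\le4L\Delta_t+4\xi/n$. Strong convexity gives $\mathbb E\langle\nabla\bar F(x_t),x_t-w^\circ\rangle\ge\Delta_t+\mu d_t/2$. Therefore
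$$d_{t+1}\le\Big(1-\frac2{\tau_t}\Big)d_t-\frac{2\Delta_t}{\mu\tau_t}+\frac{64\xi}{n\mu^2\tau_t^2}.$$
For $p\in[1,2]$, we have $\tau^p(1-2/\tau)\le(\tau-1)^p$. With $V_t^{p}=\frac\mu2(\tau_t-1)^pd_t$, this yields
$$\tau_t^{p-1}\Delta_t\le V_t^p-V_{t+1}^p+\frac{32\xi}{\mu n}\tau_t^{p-2}.\tag{14}$$
Note that $d_1\le G^2/\mu^2$. We apply (14) three times.

- For $p=2$, summation gives $d_t=O(1/t)$ and the second bound in (9).
- For $p=1$, we then have $V_t^1=O(1)$. Multiply by $\rho_t$ and sum by parts. Monotonicity gives $\sum_t\rho_t(V_t^1-V_{t+1}^1)\le\sup_tV_t^1$, which proves the first bound in (9).
- For $p=3/2$, summation gives $\sum_t\sqrt{\tau_t}\Delta_t\le64\xi\sqrt T/(\mu n)+O(1)$. The Cauchy–Schwarz inequality and $\sum_t\tau_t^{-1/2}\le2\sqrt T$ give (10).

*Sensitivity.* We argue as in [17]. Samples in $\mathcal I$ do not affect $x_t$. Replacing a sample of $\mathcal S_l$ changes $x_{l+1}$ by $O(1/l)$ in $\|\cdot\|_2$. Contraction then gives $\delta_i(x_t)=O(l/t^2)$ for $t>l$, and (11) follows.

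*Backlog.* Condition on the backlogs after step 1 and on the current channel. Put $V=\sum_k\|r_k\|^2$ and $W=\sum_k\beta_{t,k}^2\|r_k\|^2$, so that $\underline\beta_t^2\bar r^2\le\underline\beta_t^2V\le W$. Averaged over signs and noise, the value of $V$ after step 4 is
$$V-2\lambda_tW+\lambda_t^2\Big(\sum_k\beta_{t,k}^2\Big)(W+\nu_t\bar r^2)\le V-\lambda_tW\le(1-\gamma_t)V .$$
The current channel is independent of the backlogs. Hence step 4 multiplies $(\mathbb EV)^{1/2}$ by at most $\sqrt{1-\gamma}\le1-\gamma/2$.

Since $\|\nabla F_k(w^\circ)\|\le2\kappa G$, step 1 increases $(\mathbb EV)^{1/2}$ by at most
$$\sum_k\|g_{t,k}\|_2\le2\kappa G+\sqrt\xi+L\|w_t-w^\circ\|_2 .$$
Summing the geometric series shows that $E_t=\max_{l\le t}\|e_l\|_2$ is finite and satisfies
$$E_t\le\frac{2\sqrt K}\gamma\Big(O(1)+L\max_{l\le t}\|w_l-x_l\|_2\Big).\tag{15}$$

*Tracking.* Let $z_t=w_t-\eta_{t-1}e_{t-1}$. By (2) and (3),
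$$z_{t+1}=z_t-\eta_t'\nabla f_{\mathcal S_t}(w_t)+(\eta_{t-1}-\eta_t)e_{t-1}.$$
Contraction and smoothness give
$$\|z_{t+1}-x_{t+1}\|\le\Big(1-\frac2{\tau_t}\Big)\|z_t-x_t\|+\frac{18\kappa\|e_{t-1}\|}{\mu\tau_t(\tau_t-1)}.$$
By induction, $\|z_t-x_t\|_2\le18\kappa E_t/(\mu(\tau_t-1))$, and so
$$\|w_t-x_t\|_2\le\frac{20\kappa E_t}{\mu(\tau_t-1)}.$$
Inserting this in (15) and using the value of $t_0$ gives $E_t\le O(1)+E_t/2$. Thus $E_t=O(1)$, which completes (8). ∎

## Appendix B: Proof of Lemma 2

This is a vector form of a second-moment argument from algorithmic stability [18], [19]. Write $\delta_i=\delta_i(X)$. Replacing each $\psi_i(X)$ by $\psi_i(X^{(i)})$ changes the sum over $\mathcal J$ by at most $L\sum_i\delta_i$ in $\|\cdot\|_2$.

The vector $X^{(i)}$ has the law of $X$ and is independent of sample $i$. Hence (7) gives
$$\sum_{i\in\mathcal J}\|\psi_i(X^{(i)})\|_2^2\le2L|\mathcal J|\,\mathbb E\Delta(X).$$
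For $i\ne j$, let $X^{(ij)}$ have both samples replaced. Then
$$\mathbb E\langle\psi_i(X^{(i)}),\psi_j(X^{(j)})\rangle=\mathbb E\big\langle\psi_i(X^{(i)})-\psi_i(X^{(ij)}),\ \psi_j(X^{(j)})-\psi_j(X^{(ij)})\big\rangle\le L^2\delta_j\delta_i .$$
The equality holds because, in each of the three added terms, one of the samples $i,j$ appears only through its own centered map. Summing over all pairs and taking square roots proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Let $u$ minimize $\tilde\Delta$. Strong convexity gives $\|u-w^\circ\|_2=O(T^{-1/2})$ and $\delta_i(u)=O(1/T)$. Thus Lemma 2, applied to $X_s=u+s(X-u)$, gives $\|\psi_{\mathcal D}(X_s)\|_2=O(1/T)$ uniformly in $s\in[0,1]$.

By (5), $\nabla F=\nabla\tilde\Delta+\psi_{\mathcal D}$. Since $\frac\mu2\|X-u\|^2\le\tilde\Delta(X)$,
$$F(X)-F(u)=\tilde\Delta(X)+\int_0^1\langle\psi_{\mathcal D}(X_s),X-u\rangle\,ds\le2\tilde\Delta(X)+\frac1{2\mu}\int_0^1\|\psi_{\mathcal D}(X_s)\|^2ds .$$
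Finally, $F(u)-F(w^*)\le\|\psi_{\mathcal D}(u)\|^2/(2\mu)$. Add the two bounds and take expectations. ∎

## Appendix D: Proof of Theorem 1

For a $\mu$-strongly convex, $L$-smooth function $g$, write $g^\sharp=g-\min g$. We use
$$g^\sharp(w)\le2g^\sharp(w')+L\|w-w'\|^2,\qquad(g+\langle p,\cdot\rangle)^\sharp\le2g^\sharp+\|p\|^2/\mu.\tag{16}$$
The first inequality follows from smoothness and $\|\nabla g\|^2\le2Lg^\sharp$. The second follows from $|\langle p,w-\arg\min g\rangle|\le g^\sharp(w)+\|p\|^2/(2\mu)$.

*Step 1: the case $m_0<16\kappa$.* Let $X=\sum_t\tau_tx_t/\sum_t\tau_t$. By Lemma 1, $X$ satisfies the hypotheses of Lemma 3, and $\|\hat w-X\|_2=O(1/T)$. Convexity, (9) and (16) give
$$\mathbb E\tilde\Delta(X)\le\frac{129\xi}{\mu N}+O(T^{-2}).$$
Here $\kappa/(\kappa+m)\ge1/33$, so Lemma 3 and (16) prove (12).

From now on let $m_0\ge16\kappa$, and put
$$a^2=\frac{\kappa\xi}{Nm_0},\qquad b^2=\frac{\kappa\xi H}{N^2},\qquad\omega^2=T^{-2}+\frac{T^{-5/4}}{m_0}.$$

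*Step 2: removing the channel.* Let $\Phi_0$ be the surrogate (4) of the error-free run, and let $X$ be its minimizer. By (5),
$$\nabla\Phi_0(w)=\nabla\bar F(w)+\varepsilon_{\mathcal D}+(1-\rho)\psi_{\mathcal U}(w)+\rho\psi_{\mathcal I}(w)+M-Y,\tag{17}$$
where
$$M=\frac1N\sum_t\sum_{i\in\mathcal R_t}\psi_i(x_t),\qquad Y=\frac1T\sum_t\rho_t\psi_{\mathcal I}(x_t).$$
The summands of $M$ are martingale differences, and the samples in $\mathcal I$ are independent of the trajectory. So (7), (9) and (10) give
$$\|M\|_2\le8b+O(1/T),\qquad\|Y\|_2\le16a+O(\omega).\tag{18}$$

By (2), $\nabla\Phi$ is obtained from (17) by replacing $x_t$ with $w_t$ and subtracting $e_T/T$. By (8) and the same two independence properties, the replacement changes $M$ by $O(1/T)$ and $Y$ by $O(\ln(eT)/(T\sqrt{m_0}))$ in $\|\cdot\|_2$. Strong convexity gives
$$\|\hat w-X\|_2=O(\omega).\tag{19}$$

*Step 3: stability.* Evaluating (17) at $w^\circ$ gives $\|X-w^\circ\|_2=O(T^{-1/2})$. Next, $\mu\delta_i(X)$ is at most the change of (17), at the point $X$, when sample $i$ is replaced. In $\|\cdot\|_2$, the changes are as follows.

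- The terms $\varepsilon_{\mathcal D}$ and $(1-\rho)\psi_{\mathcal U}$ change by $O(1/T)$.
- If $i\notin\mathcal I$, then $\psi_{\mathcal I}$ is unchanged, and $M$ and $Y$ change by $O(1/T)$, by (8) and (11).
- If $i\in\mathcal I$, then $M$ is unchanged, and $\rho\psi_{\mathcal I}-Y$ changes by at most $\frac{2L}{m_0}\big(\|X-w^\circ\|_2+\frac1T\sum_t\|x_t-w^\circ\|_2\big)$.

Hence
$$\delta_i(X)=O\Big(\frac1T+\frac{\mathbf 1\{i\in\mathcal I\}}{m_0\sqrt T}\Big),\tag{20}$$
and Lemma 3 applies to $X$. The next two steps show that
$$\mathbb E\tilde\Delta(X)\lesssim(a^2+b^2)/\mu+O(\omega^2).\tag{21}$$

*Step 4: the case $m_0>T^{1/4}$.* Let $Z=\|\nabla\tilde\Delta(X)\|_2$. Then
$$2L\,\mathbb E\Delta(X)\le\kappa\|\nabla\bar F(X)\|_2^2\le\kappa\big(\sqrt{\xi/N}+Z\big)^2 .$$
Lemma 2, (20) and $m_0\ge16\kappa$ give
$$\|\psi_{\mathcal I}(X)\|_2\le a+Z/4+O(\omega),\qquad(1-\rho)\|\psi_{\mathcal U}(X)\|_2=O(1/T).$$
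Since (17) vanishes at $X$, (18) yields $Z\le17a+8b+Z/4+O(\omega)$. Now (21) follows from $\mathbb E\tilde\Delta(X)\le Z^2/(2\mu)$.

*Step 5: the case $m_0\le T^{1/4}$.* Put $\varepsilon'=N^{-1}\sum_{i\notin\mathcal I}\varepsilon_i$ and $\bar\psi_i(w)=\nabla f_i(w)-\nabla f_i(w^\circ)-\nabla\bar F(w)$. For $i\in\mathcal I$, define
$$\ell_i(w)=f_i(w)+\Big\langle\varepsilon'-\nabla f_i(w^\circ)-\frac1T\sum_t\rho_t\bar\psi_i(x_t),\,w\Big\rangle .$$
Then $\nabla\ell_{\mathcal I}=\nabla\bar F+\varepsilon'+\psi_{\mathcal I}-Y$. Let $X'$ minimize $\ell_{\mathcal I}$. Comparing with (17), and using $m\le2T^{1/4}$ and $H\le1+\ln T$,
$$\mu\|X-X'\|_2\le\big\|\varepsilon'-\varepsilon_{\mathcal D}+(1-\rho)(\psi_{\mathcal I}-\psi_{\mathcal U})(X)-M\big\|_2=O(T^{-3/4})=O(\omega).\tag{22}$$

Condition on the samples outside $\mathcal I$. The $\ell_i$ are then independent, and $\ell_{\mathcal I}$ has mean $\bar\ell=\bar F+\langle\varepsilon',\cdot\rangle$. Let $u'$ minimize $\bar\ell$, and put
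$$\mathcal E=\mathbb E\,\bar\ell^\sharp(X'),\qquad v^2=\frac1{m_0}\sum_{i\in\mathcal I}\mathbb E\|\nabla\ell_i(u')\|^2 .$$

We follow the stability argument of [20, Ch. 13]. Let $\ell_i'$ be the replacement of $\ell_i$. The variables $q_i=\|\nabla\ell_i(X'^{(i)})\|$ and $q_i'=\|\nabla\ell_i'(X')\|$ have the same law. Strong convexity of the two empirical objectives gives
$$\mu m_0\|X'^{(i)}-X'\|^2\le\ell_i(X'^{(i)})-\ell_i(X')+\ell_i'(X')-\ell_i'(X'^{(i)})\le(q_i+q_i')\|X'^{(i)}-X'\| .$$
Using $\mathbb E\ell_{\mathcal I}(X')\le\bar\ell(u')$, then this bound, and then (6), we get
$$\mathcal E\le\frac1{m_0}\sum_i\mathbb E[\ell_i(X'^{(i)})-\ell_i(X')]\le\frac2{\mu m_0^2}\sum_i\mathbb Eq_i^2\le\frac{4v^2+8L\mathcal E}{\mu m_0}.$$
Since $m_0\ge16\kappa$, it follows that $\mathcal E\le8v^2/(\mu m_0)$.

We have $\nabla\ell_i(u')=\bar\psi_i(u')-T^{-1}\sum_t\rho_t\bar\psi_i(x_t)$. Centering the middle sum in (7) gives $\sum_{i\in\mathcal I}\mathbb E\|\bar\psi_i(w)\|^2\le2Lm_0\Delta(w)$. Also $2L\Delta(u')\le\kappa\|\varepsilon'\|^2$. Removing the conditioning and using (10),
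$$\|v\|_2\le17\sqrt{\kappa\xi/N}+O(T^{-3/4}).$$
Thus $\mathbb E\bar\ell^\sharp(X')\lesssim a^2/\mu+O(\omega^2)$. Together with (16), (22) and $\|\varepsilon_{\mathcal D}-\varepsilon'\|_2=O(\omega)$, this proves (21).

*Step 6: conclusion.* By (16), (19), (21) and Lemma 3,
$$\mathbb E[F(\hat w)-F(w^*)]\lesssim(a^2+b^2)/\mu+O(\omega^2).$$
Young's inequality, applied to $T^{-5/4}=(T^{-1})^{3/4}(T^{-2})^{1/4}$, bounds the last term by $a^2/\mu+O(T^{-2})$. Finally, $1/m_0\le3/(\kappa+m)$, which gives (12). ∎

## Appendix E: Proof of Theorem 2

It suffices to treat $Q=1$, since further coordinates can be given the loss $\mu w_q^2/2$. Both parts use $\Lambda=L/4$ and independent variables $A_i$ and $\zeta_i$. Here $A_i$ is Bernoulli with mean $1/\kappa$, and sample $i$ is *active* if $A_i=1$. The variable $\zeta_i$ has density $2\cos^2(\pi\zeta)$ on $[-\frac12,\frac12]$, whose Fisher information is $4\pi^2$. Let $w_i$ denote the query point of a retained sample $i$.

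### Part (a)

We use Le Cam's two-point method [21, Ch. 2].

*Instances.* Set
$$a=\frac{\sqrt{\xi/N}}{25\mu},\qquad\phi(w)=a\sin(w/a),\qquad\vartheta=\frac1{700}\sqrt{\frac\kappa{\kappa+m}}.$$
Under hypothesis $j\in\{0,1\}$, let $f_i(0)=0$ and
$$f_i'(w)=\mu w+A_i\big[\Lambda w+\Lambda(\zeta_i+j\vartheta)\phi(w)-b_i\big],$$
with independent $b_i\sim\mathcal N(0,\kappa\xi)$. Then $f_i''\in[\mu,\mu+L/2]\subseteq[\mu,L]$. Moreover, $w^\circ=0$ and the gradient variance there is $\xi$. So Assumptions 1 and 2 hold.

*A typical activity pattern.* Call the last $\lceil T/32\rceil$ rounds *late*. They contain between $N/32$ and $N/16$ samples. Consider the event that:

- the numbers of active samples among all, among retained, and among late samples are each within a factor $1\pm\frac14$ of their means;
- at most $4m/\kappa$ uploads are active.

By the inequalities of Chebyshev and Markov, its probability is at least $1-560\kappa/N-\frac14\ge\frac12$. Fix a pattern $(A_i)$ in this event and reveal it. Then
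$$h:=\mu+\frac\Lambda N\sum_iA_i\le\frac{21\mu}{16},\qquad\beta:=\frac\Lambda N\sum_{i\notin\mathcal U}A_i\ge\frac{3\mu}{32}.$$
Also, at most a quarter of the active retained samples are late.

*Transcripts.* For an active upload, reveal $\zeta_i+j\vartheta$ and $b_i$. For an active retained sample, reveal $\zeta_i$ and $b_i-j\vartheta\Lambda\phi(w_i)$. These determine all observations of the scheme. Let $P_j$ be the law of this transcript, including the private randomness.

Shifting one $\zeta_i$ by $\vartheta$ costs at most $\pi^2\vartheta^2$ in the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$. So the uploads contribute at most $\pi\vartheta\sqrt{4m/\kappa}$ to the total variation. By the chain rule, the retained samples contribute a Kullback–Leibler divergence of at most
$$\frac{5N}{4\kappa}\cdot\frac{(\vartheta\Lambda a)^2}{2\kappa\xi}\le\vartheta^2 .$$
Changing the two groups one after the other and using Pinsker's inequality,
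$${\rm TV}(P_0,P_1)\le\vartheta\big(2\pi\sqrt{m/\kappa}+1\big)\le0.01.\tag{23}$$

*Separation.* A transcript in the common support determines the empirical loss $F^j$ under each hypothesis, and
$$(F^1-F^0)'(w)=\vartheta\beta\,(\phi(w)-\bar\phi),$$
where $\bar\phi$ averages $\phi(w_i)$ over the active retained samples. Let $w_j^*$ minimize $F^j$, and put $S=\phi(w_0^*)-\bar\phi$.

Both losses have curvature in $[\mu,2\mu]$, so $|w_1^*-w_0^*|\ge\vartheta\beta|S|/(2\mu)$. For any output, the two gaps therefore sum to at least
$$\frac\mu4(w_1^*-w_0^*)^2\gtrsim\mu\vartheta^2S^2.\tag{24}$$

*The size of $S$.* Under $P_0$,
$$(F^0)'(w)=hw+\bar\zeta\phi(w)-\bar b,$$
where $\bar b=N^{-1}\sum_iA_ib_i$ and $\bar\zeta=\Lambda N^{-1}\sum_iA_i\zeta_i$. Since $|\bar\zeta|\le5\mu/32$ and $\phi$ is $1$-Lipschitz, $|\phi(w_0^*)-\phi(\bar b/h)|\le0.16a$.

Condition on all primitive random variables except the late $b_i$. This fixes all queries before the late rounds, so $\bar\phi$ lies within $a/4$ of a constant. The variable $\bar b/(ha)$ is Gaussian with variance at least
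$$\frac{3N}{128\kappa}\cdot\frac{\kappa\xi}{N^2h^2a^2}\ge8 .$$
A Gaussian $Z$ of variance $s^2$ satisfies
$$\operatorname{Var}(\sin Z)=\tfrac12(1-e^{-s^2})\big(1+e^{-s^2}\cos(2\mathbb EZ)\big),$$
which exceeds $0.49$ when $s^2\ge8$. Hence
$$\mathbb E_0S^2\ge(0.7-0.16-0.25)^2a^2\ge a^2/12 .$$

Since $|S|\le2a$, (23) gives $\int S^2\min(dP_0,dP_1)\ge a^2/12-0.04a^2\ge a^2/25$. Integrating (24) and averaging over activity patterns,
$$R_T\gtrsim\mu\vartheta^2a^2\gtrsim\frac{\kappa\xi}{\mu N(\kappa+m)}.$$

### Part (b)

We use the van Trees inequality [22] in the following form. Suppose a parameter has an absolutely continuous prior density that vanishes at the ends of its support and has Fisher information $J$. If Gaussian observations carry Fisher information $J'$ about it, every estimator has mean squared error at least $1/(J+J')$.

*Instances.* Let $\bar h=5\mu/4$ and $r=\min\{G/\bar h,\sqrt{\xi/2}/L\}$. Draw $\theta$ with density $r^{-1}\cos^2(\pi\theta/(2r))$ on $[-r,r]$. Let $f_i(0)=0$ and
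$$f_i'(w)=h_iw-b_i,\qquad h_i=\mu+A_i\Lambda(1+\zeta_i),\qquad b_i\sim\mathcal N(\bar h\theta,\xi/2),$$
with all variables independent given $\theta$. Assumptions 1 and 2 hold, with $w^\circ=\theta$ and $\varepsilon_i=h_i\theta-b_i$.

We have $w^*=\theta-\varepsilon_{\mathcal D}/h_{\mathcal D}$ and $h_{\mathcal D}\ge\mu$. Both $\varepsilon_{\mathcal D}$ and $h_{\mathcal D}-\bar h$ have fourth moments $O(N^{-2})$, so
$$\|w^*-\theta+\varepsilon_{\mathcal D}/\bar h\|_2=O(1/N).$$
Let $\mathcal F$ be generated by the observations, the private randomness, the $A_i$ and $\theta$. Each query is a function of earlier observations and the private randomness, so the posterior of the samples given $\mathcal F$ factorizes. Any output is $\mathcal F$-measurable, and hence its expected gap is at least
$$\frac\mu{4\bar h^2N^2}\sum_{i\notin\mathcal U}\mathbb E\operatorname{Var}(\varepsilon_i\mid\mathcal F)-O(N^{-2}).\tag{25}$$

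*One retained sample.* We have $\varepsilon_i=f_i'(w_i)+(\theta-w_i)h_i$. Fix $\theta$ and the past, and suppose that $A_i=1$. The van Trees inequality for $h_i$ bounds the expected conditional variance of $\varepsilon_i$ from below by
$$\frac{(w_i-\theta)^2}{4\pi^2/\Lambda^2+2w_i^2/\xi}\ge\frac{\Lambda^2}{8\pi^2}(\tilde w_i-\theta)^2,$$
where $\tilde w_i$ is $w_i$ clipped to $[-r,r]$. To verify this inequality, use $w_i^2\le2(w_i-\theta)^2+2r^2$. The resulting fraction increases with $|w_i-\theta|$, so we may replace $w_i$ by $\tilde w_i$. Then use $|\tilde w_i-\theta|\le2r$ and $20r^2/\xi\le4\pi^2/\Lambda^2$.

In round $t$, $\tilde w_i$ depends on $\theta$ only through $n(t-1)$ of the variables $b_l$. The van Trees inequality for $\theta$ gives
$$\mathbb E(\tilde w_i-\theta)^2\ge\frac1{2n(t-1)\bar h^2/\xi+\pi^2/r^2}\ge\frac\xi{2n\bar h^2t}-O(t^{-2}).$$

*Summation.* Round $t$ has $n\rho_t$ retained samples. Each is active with probability $1/\kappa$, independently of its query and of $\theta$. The sum in (25) is therefore at least
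$$\frac{\Lambda^2\xi H}{16\pi^2\kappa\bar h^2}-O(1)=\frac{\kappa\xi H}{400\pi^2}-O(1).$$
The worst case over $\theta$ is at least the prior average, which proves (b). ∎
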